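\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,enumitem,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}

\title{Brevitas Iuvat: A Short Proof of Weak Recovery\\ for SGD with Data Repetition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arnaboldi, Dandi, Krzakala, Pesce and Stephan showed that SGD which uses each sample twice weakly recovers a Gaussian single-index target in $O(d)$ or $O(d\log^2 d)$ steps, when the polynomial generative exponent is one or two. We give a short, self-contained proof. The exact one-step drift of the overlap is a smooth function, because the overlap enters it through an explicit density. The distance to the zero of this function grows geometrically in conditional mean, with no error term, and Chebyshev's inequality finishes the argument. The proof improves $d\log^2 d$ to $d\log d$, and the same escape lemma yields the multi-index theorem. The original statement needs correcting: we give counterexamples to its claim that almost every inner learning rate works. For smooth activations our recovery criterion is necessary and sufficient, so it covers every case in which the original single-index conclusion is true.
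\end{abstract}

\section{Introduction}

The time that one-pass stochastic gradient descent (SGD) needs to find a hidden direction in Gaussian data is set by the information exponent of the target \cite{BGJ}. Reusing data can shorten it \cite{Dandi}. Arnaboldi et al.\ \cite{ADKPS} and, independently, Lee et al.\ \cite{LOSW} showed that a second gradient evaluation on the same sample transforms the label nonlinearly. The relevant quantity is then a polynomial version of the generative exponent of \cite{DPLB}. Tsiolis et al.\ \cite{TME} later treated general polynomial update rules. The weak recovery theorems of \cite{LOSW,TME} concern polynomial activations and overlaps of order $1/\mathrm{polylog}\,d$, so they do not contain the theorem of \cite{ADKPS}.

These analyses follow the plan of \cite{BGJ}. The update is split into an idealized drift, a martingale, and errors caused by the normalization and by the fluctuations of $\|z\|^2$. The drift is expanded in Hermite polynomials. Every other term is then shown to be small compared with an overlap that starts at $d^{-1/2}$, and the trajectory is compared with a deterministic one. The most economical form of this last step that we know is the stochastic Gr\"onwall lemma of Ren and Lee \cite{RL}, which still takes the error bounds as an input. This suggests a question:
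\begin{center}
\textit{Can weak recovery be proved without approximating the drift at the scale $d^{-1/2}$?}
\end{center}
It can. We keep the exact drift and measure the overlap from its zero, wherever that zero lies. A random initialization is unlikely to fall very close to any given point, so the zero never has to be located precisely. It is enough that two expectations converge, at any rate.

The main theorem of \cite{ADKPS} is false as printed. Section~\ref{sec:discussion} lists the three corrections that we make, each with a counterexample.

\section{Setting and Main Contributions}

Samples are independent pairs $(z,y)$ with $z\sim\cN(0,I_d)$ and
\[ y=h^\star(\zeta),\qquad \zeta=W^\star z, \]
where $W^\star\in\R^{k\times d}$ has orthonormal rows and $k$ is fixed. The network is $f(z)=p^{-1}\sum_{j\le p}a_j\sigma(\langle w_j,z\rangle)$, and only the $w_j$ are trained.

\begin{assumption}\label{as:growth}
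The functions $h^\star$ and $\sigma'$ are Borel and have polynomial growth, and $\sigma'$ is continuous outside a Lebesgue null set.
\end{assumption}

\paragraph{Training algorithm --}
We study the algorithm analyzed in \cite{ADKPS}: spherical extragradient descent with batch size one and the correlation loss $1-yf(z)$. Under this loss the neurons do not interact. As in \cite{ADKPS}, the factor $1/p$ is absorbed into the learning rates. Given a fresh sample, a neuron $(a,w)$ moves to the trial point $\tilde w=w+\rho\,a y\sigma'(\langle w,z\rangle)z$, where $\rho=\rho_0/d$, and uses the gradient found there. With
\[ x=\langle w,z\rangle,\qquad R=\|z\|^2/d,\qquad r=a\rho_0, \]
the next iterate is
\begin{equation}\label{eq:update}
w^+=\frac{w+\gamma g}{\|w+\gamma g\|},\qquad g=G\,(z-xw),\qquad G=a\,y\,\sigma'\big(x+rRy\sigma'(x)\big).
\end{equation}

\begin{assumption}\label{as:init}
Initially each $w_j$ is uniform on the unit sphere and each $a_j$ is uniform on $\{\pm1\}$, all independently.
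\end{assumption}

\paragraph{Weak recovery --}
The overlap of a neuron is $m_t=W^\star w_t$, and its weak recovery time is
\[ t_\eta^+=\min\{t\ge0:\|m_t\|\ge\eta\}. \]
As in the proofs of \cite{ADKPS}, $\eta>0$ is a small constant and $d$ is large. Constants may depend on $h^\star$, $\sigma$ and $\rho_0$ (or its law), but never on $d$. Dependence on the failure probability $\delta\in(0,1)$ is always displayed.

\paragraph{From exponents to drift coefficients --}
Put $H_1(\zeta)=\zeta$ and $H_2(\zeta)=\zeta\zeta^\top-I_k$. We need only the first two values of the exponent of \cite{ADKPS}.

\begin{definition}[Polynomial generative exponent]
We write $\ell=1$ if $\E[y^nH_1(\zeta)]\ne0$ for some $n\ge1$. We write $\ell=2$ if this fails and $\E[y^nH_2(\zeta)]\ne0$ for some $n\ge1$.
\end{definition}

With $x\sim\cN(0,1)$ independent of $\zeta$, define the \emph{drift coefficients}
\begin{equation}\label{eq:beta}
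\beta_i(r)=\E\Big[H_i(\zeta)\,x^{i-1}\,y\,\sigma'\big(x+ry\sigma'(x)\big)\Big],\qquad i=1,2.
\end{equation}
For $k=1$ they are the numbers $\phi(0),\phi'(0)$ of \cite{ADKPS}, and they correspond to $\mu_1,\mu_2$ in \cite{TME}.

\begin{theorem}[Informal]
A neuron weakly recovers a single-index target in $O(d)$ steps if $\beta_1(a\rho_0)\neq0$, and in $O(d\log d)$ steps if $a\beta_2(a\rho_0)>0$.
\end{theorem}

\subsection*{Summary of Main Results}
\begin{itemize}[noitemsep,leftmargin=1.2em]
\item We prove this criterion and deduce the corrected main theorem of \cite{ADKPS}, with its step sizes, its time bounds and a constant $\eta$. The whole proof is Appendix~\ref{app:framework} together with Appendices~\ref{app:criterion} and~\ref{app:main}.
\item We remove the condition on the initialization when $\ell=1$, and one logarithm when $\ell=2$.
\item We prove the corrected multi-index theorem of \cite{ADKPS} with the same escape lemma.
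\item We show that the criterion is sharp for smooth activations, and that the corrections are needed.
\end{itemize}

\section{Single-Index Model}
\subsection{Main results}

In this section $k=1$. The first theorem assumes less about $\sigma$ than \cite{ADKPS} does, and it allows ReLU.

\begin{theorem}[Recovery criterion]\label{thm:criterion}
Let Assumptions~\ref{as:growth} and~\ref{as:init} hold, and condition on $a$. For almost every $\rho_0$, and for every $\rho_0$ if $\sigma'$ is continuous, there are positive constants $\eta,C,\gamma_0(\delta),d_0(\delta)$ such that, for $d\ge d_0(\delta)$ and $0<\gamma\le\gamma_0(\delta)/d$:
\begin{enumerate}[label=(\roman*),noitemsep]
\item if $\beta_1(a\rho_0)\ne0$, then $\dP(t_\eta^+\le C\gamma^{-1})\ge1-\delta$;
\item if $a\beta_2(a\rho_0)>0$, then $\dP(t_\eta^+\le C\gamma^{-1}\log d)\ge1-\delta$.
\end{enumerate}
\end{theorem}

To pass from the coefficients to the exponent we use the non-degeneracy condition of \cite[Assumption~4]{ADKPS}.

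\begin{assumption}\label{as:smooth}
The activation is $C^\infty$, each of its derivatives has polynomial growth, and, for $x\sim\cN(0,1)$,
\[ \E\big[x^{i-1}\sigma^{(n)}(x)\sigma'(x)^{n-1}\big]\ne0\qquad\text{for } i=1,2 \text{ and all } n\ge1. \]
\end{assumption}

\begin{theorem}[Theorem 2 of \cite{ADKPS}, corrected]\label{thm:main}
Let Assumptions~\ref{as:growth}--\ref{as:smooth} hold and let $\ell\in\{1,2\}$. The exceptional set
\[ Z=\{\rho_0:\beta_\ell(\rho_0)\beta_\ell(-\rho_0)=0\} \]
contains no sufficiently small $\rho_0\ne0$, and it is countable if $\beta_\ell$ is analytic on $\R\setminus\{0\}$. For every $\rho_0\notin Z$ there are $\eta,\gamma_0(\delta),C(\delta)>0$ such that the following holds for $d\ge d_0(\delta)$.
\begin{itemize}
\item If $\ell=1$ and $\gamma=\gamma_0(\delta)/d$, then $\dP(t_\eta^+\le C(\delta)d)\ge1-\delta$.
\item If $\ell=2$, give $\rho_0$ an independent uniform sign. Conditionally on an event of probability $1/2$, determined by this sign and $a$,
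\begin{align*}
\dP\big(t_\eta^+\le C(\delta)\,d\log^2d\big)&\ge1-\delta &&\text{for }\gamma=\gamma_0(\delta)/(d\log d),\\
\dP\big(t_\eta^+\le C(\delta)\,d\log d\big)&\ge1-\delta &&\text{for }\gamma=\gamma_0(\delta)/d.
\end{align*}
\end{itemize}
Among $p=\lceil\log_2(2/\delta)\rceil$ neurons with independent signs, at least one reaches weak recovery within these times with probability at least $1-\delta$.
\end{theorem}

\paragraph{Proof sketch --}
Let $\gamma D(m)$ be the exact mean increment of the overlap, normalization included. The increment is $\gamma(A-mB)$, where $A$ and $B$ are functions of $(\zeta,x,R)$ alone. The law of this triple depends smoothly on $m$. Hence $D'$ and $D''$ are bounded near $0$, while $D(0)\to a\beta_1(r)$ and $D'(0)\to a\beta_2(r)$ by the law of large numbers.

If $\beta_1(r)\ne0$, the drift has a constant sign near $0$. If $\beta_1(r)=0$ and $a\beta_2(r)>0$, then near $0$ the drift has slope at least some $c>0$ and a zero $m_*$. Jensen's inequality gives
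\[ \E|m^+-m_*|\ge(1+c\gamma)|m-m_*|. \]
After division by $(1+c\gamma)^t$, the noise has total variance $O(\gamma)$ over all time. This is small compared with $|m_0-m_*|^2\gtrsim1/d$ as soon as $\gamma d$ is small.

\subsection{Discussion}\label{sec:discussion}

\paragraph{Necessity of the corrections --}
Theorem~2 of \cite{ADKPS} is stated for activations that are analytic almost everywhere, and for almost every fixed $\rho_0$. Theorem~\ref{thm:main} differs in three ways. Each makes explicit something that the original proof uses, and Appendix~\ref{app:examples} shows that none can be omitted.
\begin{enumerate}
\item \emph{The derivatives in Assumption~\ref{as:smooth} exist everywhere.} The original proof expands $\sigma'$ by Taylor's formula. If kinks are allowed, the non-degeneracy condition can hold while the algorithm does not move at all. Theorem~\ref{thm:criterion} still applies to activations with kinks.
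\item \emph{For $\ell=2$, the probability $1/2$ includes the sign of $\rho_0$.} The original proof treats this sign as random. With a fixed sign, both values of $a$ can fail, already for $h^\star=\mathrm{He}_4$.
\item \emph{The claim for almost every $\rho_0$ needs a hypothesis.} The original proof asserts that $\beta_\ell$ is analytic because it is an integral of analytic functions. In fact $Z$ can contain two half-lines, even when $\sigma$ is entire.
\end{enumerate}
For smooth activations, Theorem~\ref{thm:criterion} covers every pair $(a,\rho_0)$ for which the conclusion of \cite{ADKPS} holds:

\begin{proposition}[Converse]\label{prop:converse}
Let Assumptions~\ref{as:growth}--\ref{as:smooth} hold, condition on $a$, and suppose $\beta_1(a\rho_0)=0$. Fix any $\gamma_0,C,\eta>0$. If $\gamma=\gamma_0/d$, then $\dP(t_\eta^+\le Cd)\to0$. If $a\beta_2(a\rho_0)\le0$ and $\gamma=\gamma_0/(d\log d)$, then $\dP(t_\eta^+\le Cd\log^2d)\to0$.
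\end{proposition}

\paragraph{Polynomial targets --}
Every non-constant polynomial has $\ell\le2$ \cite{ADKPS,LOSW}; Appendix~\ref{app:poly} gives a short proof for all $k$. For single-index polynomials and the usual smooth activations, the claim for almost every $\rho_0$ is true, by the next proposition. Its hypothesis on $\sigma$ holds for $\tanh$, sigmoid, softplus and GELU, with any bias.

\begin{proposition}\label{prop:analytic}
Let Assumption~\ref{as:growth} hold, and let $\sigma'$ extend to a bounded holomorphic function on a strip around $\R$. Then $\beta_1,\beta_2$ are analytic on $\R\setminus\{0\}$ if $h^\star$ is bounded (for any $k$), or if $k=1$ and $h^\star$ agrees with a polynomial near each of $\pm\infty$.
\end{proposition}

\paragraph{Relation to earlier proofs --}
Lemmas~\ref{lem:escape} and~\ref{lem:drift} below replace the four propositions of \cite[Appendix~A]{ADKPS}, the estimate on the fluctuations of $\|z\|^2$, and the Hermite expansion. The single-index proof uses no maximal inequality, no truncation, no comparison with a deterministic trajectory and no rate of convergence.

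Several ingredients are not ours. Dividing by $(1+c\gamma)^t$ before bounding the noise is the device of \cite{RL}, who trace it to \cite{BGJ}; escape from unstable points is an older theme in stochastic approximation \cite{Pem}. Separating the radius of $z$ from its direction is used in \cite{BPZ,JKMS}, with spherical harmonics. Differentiating a density in place of an integrand is the classical score-function method. Formula~\eqref{eq:taylor} is from \cite{ADKPS,LOSW}. The rate $d\log d$ is known for online phase retrieval \cite{TV}. Our contribution is to combine these with the exact drift and to center at its zero, which removes the error terms.

\section{Multi-Index Model}

Now let $k$ be arbitrary. When $\ell=1$, the minimal subspace of \cite{ADKPS}, in the coordinates given by $W^\star$, is
\[ U^\star=\operatorname{span}\{\E[y^n\zeta]:n\ge1\}\subseteq\R^k. \]
As in \cite{ADKPS}, each neuron has its own inner learning rate.

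\begin{assumption}\label{as:rho}
The $\rho_{0,j}$ are i.i.d., independent of the initialization and the data, with a symmetric and absolutely continuous law. Either $\beta_\ell$ is analytic on $\R\setminus\{0\}$, or this law is supported in $[-\bar\rho,\bar\rho]$ for a sufficiently small $\bar\rho=\bar\rho(h^\star,\sigma)>0$.
\end{assumption}

The second sentence is the third correction above. The same counterexample shows that it cannot be dropped.

\begin{theorem}[Theorem 4 of \cite{ADKPS}, corrected]\label{thm:multi}
Let Assumptions~\ref{as:growth}--\ref{as:rho} hold. There are positive constants $\alpha,\eta,\gamma_0(\delta),C(\delta),d_0(\delta)$ with the following property. Let $p\ge C(\delta)$, $d\ge d_0(\delta)$, and
\begin{itemize}[noitemsep]
\item $\gamma=\gamma_0(\delta)/d$ and $T=C(\delta)d$ if $\ell=1$;
\item $\gamma=\gamma_0(\delta)/(d\log d)$ and $T=C(\delta)d\log^2d$ if $\ell=2$.
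\end{itemize}
There is a deterministic time $t_1\le T$ at which, with probability at least $1-\delta$, at least $\alpha p$ neurons satisfy $\|m_{t_1,j}\|\ge\eta$. If $\ell=1$, then on the same event
\[ \frac1p\sum_{j\le p}\langle v,m_{t_1,j}\rangle^2\ge\eta^2\qquad\text{for every unit } v\in U^\star. \]
In particular, the projections of the weights onto $U^\star$ span $U^\star$.
\end{theorem}

When $\ell=2$ the neurons escape at different times, so we must also show that the early ones do not return. We use the fact that \eqref{eq:update} is exactly one-pass SGD for a modified objective, and that this objective can decrease only slightly.

\section{Conclusions}

Weak recovery with repeated data follows from the smoothness of the exact drift and one second-moment bound. The dynamics sees the target and the activation through the two coefficients $\beta_1,\beta_2$. The polynomial generative exponent controls these coefficients for small inner learning rates, and for almost all rates when they are analytic. In general it does not control them for large rates.

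\appendix

\section{Theoretical framework}\label{app:framework}

\subsection{An escape lemma}

\begin{lemma}\label{lem:escape}
Let $X_t\le3$ be an integrable process adapted to $(\cF_t)$, let $\tau$ be a stopping time, and let $c,\gamma>0$ with $c\gamma\le1$. Suppose that on $\{t<\tau\}$
\[ \E[X_{t+1}\mid\cF_t]\ge(1+c\gamma)X_t,\qquad \E[(X_{t+1}-X_t)^2\mid\cF_t]\le K\gamma^2. \]
Let $s\in(0,1)$ and $T=\lceil2\log(3/s)/(c\gamma)\rceil$. Then, on $\{X_0\ge2s\}$,
\[ \dP\big(\tau\le T\text{ and }X_\tau>0\mid\cF_0\big)\ge1-\frac{K\gamma}{cs^2}. \]
\end{lemma}

\begin{proof}
Put $q=1+c\gamma$ and $M=\sum_{t<T\wedge\tau}q^{-t-1}(X_{t+1}-\E[X_{t+1}\mid\cF_t])$. Telescoping and the orthogonality of martingale increments give
\[ q^{-(T\wedge\tau)}X_{T\wedge\tau}\ge X_0+M,\qquad \E[M^2\mid\cF_0]\le K\gamma^2\sum_{t\ge1}q^{-2t}\le\frac{K\gamma}{c}. \]
By Chebyshev's inequality, $M>-s$ with the stated probability. Then $X_{T\wedge\tau}>sq^{T\wedge\tau}>0$. Since $sq^T\ge se^{c\gamma T/2}\ge3\ge X_T$, this forces $\tau<T$.
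\end{proof}

\subsection{The exact drift}

Fix $w$, with overlap $m$. Since $g\perp w$, the normalizing factor in \eqref{eq:update} is $N=(1+\gamma^2G^2(dR-x^2))^{-1/2}$. Thus
\begin{equation}\label{eq:increment}
m^+-m=\gamma(A-mB),\qquad A=NG\zeta,\qquad B=NGx+\frac{1-N}{\gamma},\qquad 0\le\frac{1-N}{\gamma}\le\gamma d\,RG^2.
\end{equation}
Here $A$ and $B$ are functions of $(\zeta,x,R)$ that do not involve $m$. When $\gamma d$ and $|r|$ are bounded, they are bounded by a fixed polynomial in $\|\zeta\|,|x|,R$. The moments of these three variables are bounded uniformly in $d$ and $w$. Hence, for any $k$,
\begin{equation}\label{eq:variance}
\E\|m^+-m\|^2\le K\gamma^2.
\end{equation}
The \emph{drift} is $D(m)=\gamma^{-1}\E[m^+-m]=\E[A-mB]$.

\begin{lemma}\label{lem:drift}
Let $k=1$ and let Assumption~\ref{as:growth} hold. For $d\ge16$ and $\gamma d\le1$, we have $|D'|,|D''|\le K$ on $[-\frac12,\frac12]$, after enlarging $K$. For almost every $r$, and for every $r$ if $\sigma'$ is continuous,
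\[ D(0)\to a\beta_1(r)\quad\text{and}\quad D'(0)\to a\beta_2(r)\qquad\text{as } d\to\infty \text{ and } \gamma d\to0. \]
\end{lemma}

\begin{proof}
The vector $z/\sqrt R$ is uniform on the sphere of radius $\sqrt d$ and independent of $R$. So $(u,v)=(\zeta,x)/\sqrt R$ is independent of $R$, with density
\[ \pi_m(u,v)=\frac{d-2}{2\pi d\sqrt{1-m^2}}\Big(1-\frac{Q_m}{d}\Big)_+^{(d-4)/2},\qquad Q_m=\frac{u^2-2muv+v^2}{1-m^2}. \]
This is the density of two coordinates on that sphere, after a linear change of variables. For $|m|\le\frac12$ we have $Q_m\ge\frac23(u^2+v^2)$, and $(1-Q_m/d)_+^{(d-8)/2}\le e^{-Q_m/4}$. So $\pi_m$ and its first two derivatives in $m$ are bounded by $C(1+u^2+v^2)^2e^{-(u^2+v^2)/6}$. We may therefore differentiate
\[ D(m)=\E_R\iint(A-mB)\,\pi_m(u,v)\,du\,dv \]
twice under the integral, which proves the bounds.

At $m=0$ we may take $(\zeta,x)=(z_1,z_2)$. With $\chi=\sum_{j\ge3}z_j^2$, we have $\partial_m\log\pi_m|_{m=0}=(d-4)uv/(d-u^2-v^2)=(d-4)\zeta x/\chi$. Hence
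\[ D(0)=\E[A],\qquad D'(0)=\E\Big[A\,\zeta x\,\frac{d-4}{\chi}-B\Big]. \]
In probability, $R$, $N$ and $(d-4)/\chi$ tend to $1$, and $(1-N)/\gamma$ tends to $0$. The integrands are bounded in $L^2$, because $(d-4)/\chi$ has a bounded fourth moment. Comparing with \eqref{eq:beta} gives both limits, provided that $G$ is continuous in $R$ at $R=1$ for almost every $(\zeta,x)$.

This is clear if $\sigma'$ is continuous. In general it holds, for each fixed $(\zeta,x)$, for almost every $r$: either $y\sigma'(x)=0$, or $x+ry\sigma'(x)$ is a continuity point of $\sigma'$ for almost every $r$. Fubini's theorem concludes.
\end{proof}

\section{Proof of the Main Results}

\subsection{Proof of Theorem~\ref{thm:criterion}}\label{app:criterion}

Take $d$ large and $\gamma d$ small, and let $\tau=t_\eta^+$. In both cases \eqref{eq:variance} gives the second hypothesis of Lemma~\ref{lem:escape}.

(i) Let $b=a\beta_1(r)$. Replacing $W^\star$ by $-W^\star$ and $h^\star(\zeta)$ by $h^\star(-\zeta)$ if needed, we may assume $b>0$. Put $\eta=\min(\frac12,\frac{b}{4K})$. By Lemma~\ref{lem:drift}, $D\ge b/2$ on $[-\eta,\eta]$. So Lemma~\ref{lem:escape} applies to $X_t=m_t+2\in[1,3]$ with $c=b/6$ and $s=1/2$. It gives $\tau\le C/\gamma$ with probability $1-O(\gamma)$.

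(ii) By (i) we may assume $\beta_1(r)=0$. Let $\lambda=a\beta_2(r)>0$ and $\eta=\min(\frac12,\frac{\lambda}{4K})$. By Lemma~\ref{lem:drift}, $D'\ge\lambda/2$ on $[-\eta,\eta]$ and $|D(0)|\le\eta\lambda/2$. So $D$ has a zero $m_*\in[-\eta,\eta]$. Put $X_t=|m_t-m_*|$. For $t<\tau$, Jensen's inequality and the mean value theorem give
\[ \E[X_{t+1}\mid\cF_t]\ge|m_t-m_*+\gamma D(m_t)|\ge(1+\gamma\lambda/2)X_t. \]
Let $s=\delta/(4\sqrt d)$. The density of $m_0$ is at most $\sqrt d/2$, so $\dP(X_0<2s)\le\delta/2$. If $\gamma d\le\lambda\delta^3/(64K)$, the failure probability in Lemma~\ref{lem:escape} is also at most $\delta/2$. Thus $\tau\le4\log d/(\lambda\gamma)$ with probability at least $1-\delta$, once $d\ge d_0(\delta)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

By Assumption~\ref{as:smooth} and dominated convergence, $\beta_i$ is $C^\infty$ and
\begin{equation}\label{eq:taylor}
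\beta_i^{(n-1)}(0)=\E\big[y^nH_i(\zeta)\big]\;\E\big[x^{i-1}\sigma^{(n)}(x)\sigma'(x)^{n-1}\big].
\end{equation}
For $i=\ell$ this is nonzero for some $n$. By Taylor's theorem, $\beta_\ell$ has no zero in a punctured neighborhood of $0$. If it is analytic on both open half-lines, its zeros there are therefore isolated. This proves the claims about $Z$.

Let $\rho_0\notin Z$. If $\ell=1$, apply Theorem~\ref{thm:criterion}(i). If $\ell=2$, the random sign makes $r=a\rho_0$ independent of $a$. Since $\beta_2(r)\ne0$, the event $\{a\beta_2(r)>0\}$ has probability $1/2$, and Theorem~\ref{thm:criterion}(ii) applies on it. Among $p$ neurons, this event occurs for at least one with probability $1-2^{-p}\ge1-\delta/2$. Apply the result, with $\delta/2$, to the first such neuron. \qed

\subsection{Proof of Theorem~\ref{thm:multi}}

For $k>1$ the matrix $\beta_2(r)$ can be singular, and $D$ need not have a zero near the origin. We use an expansion instead, as in \cite{ADKPS}. Write $b=a\beta_1(r)$, $\Lambda=a\beta_2(r)$ and $D_0(m)=W^\star\E g=\E[G(\zeta-xm)]$. The matrix $\Lambda$ is symmetric.

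\begin{lemma}\label{lem:expansion}
Under Assumptions~\ref{as:growth} and~\ref{as:smooth}, uniformly for bounded $|r|$ and $\gamma d$,
\[ \|D_0(m)-b-\Lambda m\|\le K(\|m\|^2+1/d),\qquad \|D(m)-D_0(m)\|\le K(\gamma d\|m\|+1/d). \]
\end{lemma}

\begin{proof}
The second bound follows from \eqref{eq:increment}, since $\gamma^2d=O(1/d)$. As $D_0$ is bounded, it suffices to prove the first for $\|m\|\le\frac12$. Write $x=\langle m,\zeta\rangle+\sqrt{1-\|m\|^2}\,x_0$, where $(\zeta,x_0)$ are $k+1$ orthonormal coordinates of $z$. For fixed $(\zeta,x_0)$, expand $G(\zeta-xm)$ to first order in $(m,R)$ at $(0,1)$.

The constant term has mean $b$. The term linear in $m$ has mean $\E[\partial_xG\,\zeta\zeta^\top-Gx_0I_k]m$, which equals $\Lambda m$ by Gaussian integration by parts in $x_0$. The term linear in $R-1$ has mean $O(1/d)$, because $\E[R-1\mid\zeta,x_0]=(\|\zeta\|^2+x_0^2-k-1)/d$. The remainder is at most $\|m\|^2+(R-1)^2$ times a polynomial in $\|\zeta\|,|x_0|,R$. Since $\E(R-1)^4=O(d^{-2})$, Cauchy--Schwarz concludes.
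\end{proof}

\paragraph{Non-vanishing --}
The argument of Appendix~\ref{app:main}, applied to one entry, shows that $\beta_\ell(r)\ne0$ almost surely. If $\ell=1$, we also have
\begin{equation}\label{eq:span}
\langle v,\beta_1(r)\rangle\ne0\quad\text{almost surely, for each unit } v\in U^\star.
\end{equation}
Indeed, by \eqref{eq:taylor} some derivative of $\langle v,\beta_1\rangle$ is nonzero at $0$. This settles the analytic case. By continuity and the compactness of the unit sphere of $U^\star$, there is one $\bar\rho$ such that, for each $v$, some derivative has no zero in $[-\bar\rho,\bar\rho]$. By Rolle's theorem, $\langle v,\beta_1\rangle$ then has finitely many zeros there.

\paragraph{Case 1: $\dP(b\ne0)>0$ --}
This includes $\ell=1$. Choose $L$ so that $4\alpha:=\dP(|r|\le L,\ \|b\|\ge1/L)>0$. Let $t_1=\lfloor\epsilon/\gamma\rfloor$ for a small constant $\epsilon$. For a neuron with $|r|\le L$, write
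\[ m_t=m_0+M_t+\gamma\sum_{s<t}D(m_s), \]
where $M$ is a martingale. By \eqref{eq:variance} and Doob's inequality, $\max_{t\le t_1}\|m_0+M_t\|\le\epsilon^2$ with probability $1-o(1)$. On this event $\|m_t\|\le C\epsilon$ for $t\le t_1$, because $D$ is bounded. Lemma~\ref{lem:expansion} then gives
\begin{equation}\label{eq:linear}
\|m_{t_1}-\epsilon b\|\le C\epsilon^2,
\end{equation}
with $C$ independent of $\epsilon$. By Markov's inequality, with probability $1-o(1)$ the neurons with $|r|\le L$ that violate \eqref{eq:linear} form an $o(1)$ fraction of the network.

Take $p\ge C(\delta)$. By the law of large numbers, the following two statements hold with probability $1-\delta/2$. At least $2\alpha p$ neurons have $|r_j|\le L$ and $\|b_j\|\ge1/L$. If $\ell=1$, then $p^{-1}\sum_{j:|r_j|\le L}\langle v,b_j\rangle^2\ge c>0$ for all unit $v\in U^\star$, because $\E[\mathbf 1_{|r|\le L}\,bb^\top]$ is positive definite on $U^\star$ by \eqref{eq:span}. These $b_j$ are bounded, so discarding an $o(1)$ fraction changes the average by $o(1)$. Both conclusions follow from \eqref{eq:linear}, once $\epsilon$ is small in terms of $L$ and $c$.

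\paragraph{Case 2: $b=0$ almost surely --}
Now $\ell=2$. Since $a$ is independent of $r$, the matrix $\Lambda$ has a positive eigenvalue with probability at least $1/2$. Choose $L\ge\lambda>0$ so that the following has positive probability: $|r|\le L$, $\|\Lambda\|\le L$, and $\Lambda$ has positive eigenvalues, all at least $\lambda$. Let $P$ project onto their eigenspaces, and put
\[ \kappa=\sqrt{2L/\lambda},\qquad \nu=\big(\|m-Pm\|^2+1/d\big)^{1/2},\qquad X=\|Pm\|-\kappa\nu. \]
This is a smoothed form of the cone function in the classical instability argument of Lyapunov and Chetaev. Call a neuron \emph{good} if it meets the conditions above and $X_0\ge2/\sqrt d$. Since $\sqrt d\,m_0$ is rotation invariant and converges in law to $\cN(0,I_k)$, neurons are good independently with probability at least some $4\alpha>0$. Fix a good neuron. The constants below do not depend on which one.

\emph{The neuron escapes.} Let $\tau=t^+_{\eta_0}$ for a small constant $\eta_0$. Before time $\tau$, Lemma~\ref{lem:expansion} gives $D=\Lambda m+e$ with
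\[ \|e\|\le\epsilon(\|Pm\|+\nu),\qquad \epsilon=2K(\eta_0+\gamma d+d^{-1/2}). \]
The norm is convex, the square root is concave, and $\langle m-Pm,\Lambda m\rangle\le0$. With \eqref{eq:variance}, these give
\[ \E\|Pm^+\|\ge(1+\gamma\lambda)\|Pm\|-\gamma\|e\|,\qquad \E\nu^+\le\nu+\gamma\|e\|+\frac{K\gamma^2}{2\nu}. \]
The last term is at most $\gamma\epsilon\nu$, because $\nu^2\ge1/d$. For small $\eta_0$ and large $d$ we have $(1+2\kappa)\epsilon\le\lambda/2$, so
\[ \E X^+-X\ge\tfrac12\gamma\lambda(\|Pm\|-\nu)\ge\tfrac12\gamma\lambda X. \]
Since $X$ is $(1+\kappa)$-Lipschitz in $m$, Lemma~\ref{lem:escape} applies with $s=d^{-1/2}$. Let $t_1=O(\gamma^{-1}\log d)$ be the time it provides; its failure probability is $O(\gamma d)=o(1)$. By \eqref{eq:variance}, a step of $m$ longer than $\eta_0$ occurs before $t_1$ with probability $O(t_1\gamma^2)=o(1)$. So with probability $1-o(1)$,
\begin{equation}\label{eq:exit}
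\tau\le t_1,\qquad \eta_0\le\|m_\tau\|\le2\eta_0,\qquad m_\tau^\top\Lambda m_\tau\ge(\lambda-L/\kappa^2)\|Pm_\tau\|^2\ge\lambda\eta_0^2/4,
\end{equation}
where the last two inequalities use $X_\tau>0$.

\emph{The neuron does not return.} For $\|w\|\le1$ define
\[ \Phi(w)=\E\int_0^{\langle w,z\rangle}a\,y\,\sigma'\big(\xi+rRy\sigma'(\xi)\big)\,d\xi. \]
Its gradient is $\E[Gz]$ and its Hessian is $\E[\partial_xG\,zz^\top]$. By Cauchy--Schwarz both have norm $O(1)$, in the operator norm for the Hessian. Its spherical gradient is $\E g$. On the sphere, rotation invariance gives $\Phi(w)=F(m)$, with $|F(m)-F(0)|\le C\|m\|$ and $(I_k-mm^\top)\nabla F(m)=D_0(m)$. Lemma~\ref{lem:expansion} yields
\[ F(m)-F(0)=\tfrac12m^\top\Lambda m+O(\|m\|^3+1/d)\qquad\text{for }\|m\|\le\tfrac12. \]
So for small $\eta_0$, \eqref{eq:exit} implies $F(m_\tau)-F(0)\ge\lambda\eta_0^2/10$.

Since $\|w^+-w\|\le\gamma\|g\|$ and $\|w^+-w-\gamma g\|\le\gamma^2\|g\|^2$, Taylor's formula gives
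\[ \Phi(w^+)\ge\Phi(w)+\gamma\langle\nabla\Phi(w),g\rangle-C\gamma^2\|g\|^2. \]
The inner product has mean $\|\E g\|^2\ge0$ and bounded variance, and $\E\|g\|^2\le Cd$. Summing over $\tau\le t<t_1$,
\[ \E\big(F(m_{\tau\wedge t_1})-F(m_{t_1})\big)_+\le C(\gamma\sqrt{t_1}+\gamma^2d\,t_1)\le C'\gamma_0+o(1). \]
By Markov's inequality, $F(m_{t_1})-F(0)\ge\lambda\eta_0^2/20$ except with probability $O(\gamma_0)+o(1)$. This implies $\|m_{t_1}\|\ge\eta$ for a constant $\eta>0$.

For small $\gamma_0(\delta)$, Markov's inequality shows that at most $\alpha p$ good neurons fail, with probability $1-\delta/2$. For $p\ge C(\delta)$, at least $2\alpha p$ neurons are good, with probability $1-\delta/2$. \qed

\section{Additional proofs}

Nothing in this appendix is used in the proofs above.

\subsection{Proof of Proposition~\ref{prop:converse}}

Let $\tau=t_\eta^+$ and $\mu=2\max(\Lambda,0)+2K(\eta+\gamma d)$. By \eqref{eq:variance} and Lemma~\ref{lem:expansion} with $b=0$,
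\[ \E m_{(t+1)\wedge\tau}^2\le(1+\mu\gamma)\E m_{t\wedge\tau}^2+C'\gamma/d. \]
Since $\E m_0^2=1/d$, we get $\eta^2\dP(\tau\le T)\le e^{\mu\gamma T}(1+C'\gamma T)/d$. In the first case $\gamma T\le C\gamma_0$, and the bound tends to $0$. In the second, $\gamma T\le C\gamma_0\log d$ and $\mu=2K\eta+o(1)$. Decreasing $\eta$ only increases the probability, so we may assume $\mu C\gamma_0\le1/2$. The bound again tends to $0$. \qed

\subsection{Proof of Proposition~\ref{prop:analytic}}

The function $J(s)=\E[x^{i-1}\sigma'(x+s\sigma'(x))]$ is bounded and holomorphic on a strip, and $\beta_i(r)=\E[H_i(\zeta)\,y\,J(ry)]$. So any region of $\zeta$ on which $h^\star$ is bounded contributes an analytic function of $r$.

By symmetry, it remains to treat a half-line $\zeta>\zeta_1$, with $\zeta_1$ as large as we like, on which $h^\star$ is a polynomial with leading term $c\zeta^n$, $n\ge1$. Near infinity in $\mathbb C$, this polynomial equals $cs^n$ for a biholomorphic change of variable $s=\zeta+O(1)$ that preserves the real axis. The half-line contributes $\int_{s_1}^\infty\omega(s)J(rcs^n)\,ds$, where $\omega$ is holomorphic and $O(e^{-|s|^2/4})$ on $\{|s|>s_1/2,\ |\arg s|<\pi/8\}$. Fix $r_0\ne0$ and write $r=r_0\mu^{-n}$ with $\mu$ near $1$. Substituting $s=\mu t$ gives
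\[ \mu\Big(\int_{s_1/\mu}^{s_1}+\int_{s_1}^\infty\Big)\omega(\mu t)\,J(r_0ct^n)\,dt. \]
The first integral is holomorphic in $\mu$ near $1$, because its integrand is holomorphic near $(\mu,t)=(1,s_1)$. The second is holomorphic by dominated convergence. \qed

\subsection{Polynomials have exponent at most two}\label{app:poly}

The idea that large labels force a large $\|\zeta\|$ is from \cite{CM}. Let $h^\star$ be a non-constant polynomial, and let $M$ be the maximum of $|h^\star|$ on $\{\|\zeta\|^2\le k+1\}$. For even $n$,
\[ \operatorname{tr}\E[y^nH_2(\zeta)]=\E\big[y^n(\|\zeta\|^2-k)\big]\ge(M+1)^n\,\dP(|y|>M+1)-kM^n. \]
Since $h^\star$ is continuous and unbounded, this is positive for large $n$. \qed

\subsection{Counterexamples to the uncorrected statement}\label{app:examples}

Each example satisfies Assumptions 1--4 of \cite{ADKPS}. In each, for both values of $a$ and an interval of $\rho_0$, the probability of recovery within the claimed time tends to $0$, whatever the constants.

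\paragraph{Kinks --}
Let $h^\star=\operatorname{sign}$, so $\ell=1$, and let $\sigma'(x)=e^x\mathbf 1_{(0,1)}(x)$. Then $\sigma$ is analytic except at two points. With derivatives taken almost everywhere, the expectations in Assumption~\ref{as:smooth} equal $\E[x^{i-1}e^{nx}\mathbf 1_{(0,1)}(x)]>0$. Yet $G=0$ whenever $|\rho_0|R>1$: the inner step leaves $x\notin(0,1)$ unchanged, and it moves $x\in(0,1)$ by more than $1$. For $|\rho_0|>1$, each step therefore leaves $w$ unchanged with probability $1-e^{-\Omega(d)}$.

\paragraph{A fixed sign --}
Let $h^\star(\zeta)=\mathrm{He}_4(\zeta)=\zeta^4-6\zeta^2+3$, and let $\sigma$ be any analytic activation satisfying Assumption~\ref{as:smooth}, such as the one in the next example. As $h^\star$ is even, $\beta_1\equiv0$ and $\ell\neq1$. Also $\E[yH_2]=0$ and $\E[y^2H_2]=192$, so $\ell=2$. With $c=\E[x\sigma''(x)\sigma'(x)]\ne0$, formula \eqref{eq:taylor} gives
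\[ a\beta_2(a\rho_0)=192\,c\rho_0+O(\rho_0^2). \]
If $\rho_0$ is small and $c\rho_0<0$, this is negative for both values of $a$. Proposition~\ref{prop:converse} applies.

\paragraph{A large inner learning rate --}
Let $\sigma(x)=2x+\sin(x+\theta)$, so that $1\le\sigma'\le3$. The expectations in Assumption~\ref{as:smooth} are trigonometric polynomials in $\theta$ of degree exactly $n$. So the assumption holds for all but countably many $\theta$, and we fix one such value.

We use a classical band-limited function \cite{Ing},
\[ S(t)=\prod_{n\ge1}\Big(\frac{\sin(t/n^2)}{t/n^2}\Big)^2,\qquad 0\le S(t)\le4^{-\lfloor\sqrt{|t|/2}\rfloor}. \]
It is the characteristic function of a sum of independent uniform variables, and this sum is bounded by $\pi^2/3<4$. Hence any polynomial multiple of $S$ has a Fourier transform that vanishes outside $(-4,4)$. Let $\varphi$ be the standard Gaussian density. Define the odd function $\psi(t)=c_1t(t^2-c_2)S(t)$, with $c_1,c_2>0$ chosen so that $\int t\psi=0$ and $\int_0^\infty|\psi|=\varphi(0)$. Then
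\[ \int t^3\psi=c_1\int t^2(t^2-c_2)^2S>0. \]
For $\zeta>0$ define $q(\zeta)>0$ by $\int_{q(\zeta)}^\infty|\psi|=\varphi(\zeta)$. The map $q$ carries the measure $\zeta\varphi(\zeta)\,d\zeta$ on $(0,\infty)$ to $|\psi(t)|\,dt$. The decay of $S$ gives $q(\zeta)\le C(1+\zeta^4)$. Let $h^\star$ be the odd function equal to $q\operatorname{sign}\psi(q)$ on $(0,\infty)$. It has polynomial growth, and for every Borel $\Theta$ of polynomial growth,
\[ \E[\zeta\,\Theta(y)]=\int_0^\infty\psi(t)\big(\Theta(t)-\Theta(-t)\big)\,dt=\int_\R\psi\,\Theta. \]
In particular $\E[\zeta y^3]>0$, so $\ell=1$. But for $|r|\ge4$,
\[ \beta_1(r)=\E_x\int_\R t\psi(t)\Big(2+\cos\big(x+\theta+r\sigma'(x)t\big)\Big)dt=0, \]
because $\int t\psi=0$ and $|r\sigma'(x)|\ge4$. By Proposition~\ref{prop:converse}, the claimed recovery in $O(d)$ steps fails for every $|\rho_0|\ge4$.

\end{document}
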